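# Tighter Bounds and Near-Optimal Hypothesis Expansion in Probabilistic Plan Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan recognizer based on weighted model counting can bound the probability of a goal without enumerating every explanation of its $n$ observations. The bounds of Kabanza *et al.* [2013] do so, but they inflate each unexplored hypothesis by a factor that can be exponential in $n$, and they come with no rate of convergence. This paper addresses both points in the same model, with fully observed actions, a uniform choice among pending actions, and libraries without left recursion. The new bounds are never looser, and their inflation factor is at most $e^\lambda$, where $\lambda$ is the sum of the goal priors. This constant is sharp. We then give an algorithm that groups equivalent hypotheses and expands at most $N$ groups per pass. Its certified error is within a factor $N/(N-E)$ of the best that any $E<N$ expansions, chosen with hindsight, could achieve. On one fixed library, $O(n)$ expansions give exponentially narrow intervals, while the earlier bounds stay almost vacuous for $2^{\Omega(n\log n)}$ expansions in any order.

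## 1 Introduction

Plan recognition is the task of inferring what an agent is trying to achieve from the actions it performs. It arises, for example, in collaborative interfaces [Lesh *et al.*, 1999] and in the detection of hostile activity [Geib and Goldman, 2009]. When the expected behaviours are described by a plan library, goal probabilities can be obtained by summing the weights of all hypotheses that explain the observations. PHATT [Geib and Goldman, 2009] and YAPPR [Geib *et al.*, 2008] work in this way. They handle interleaved plans, at the price of a very large hypothesis space.

The DOPLAR algorithm [Kabanza *et al.*, 2013] explores only part of this space and returns an interval that contains each goal probability, much as Henrion [1991] did for diagnosis. Later recognizers save work by delaying commitments [Mirsky and Gal, 2016], filtering explanations [Mirsky *et al.*, 2017], adapting generalized LR parsing [Maraist, 2017], or approximating likelihoods with a hierarchical planner [Zhang *et al.*, 2026]. To our knowledge, DOPLAR's bounds have not been improved for its model, and no guarantee is known on how fast they tighten.

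In this paper, we improve both the bounds and the choice of hypotheses to expand. We keep DOPLAR's model, in which actions are fully observed and chosen uniformly among the pending ones, and we exclude left recursion.

- For every set of explored hypotheses, our interval lies inside DOPLAR's (Theorem 1). A factor that could grow exponentially with the number $n$ of observations is replaced by a sharp constant.
- We measure certified error by the *gap*, the share of the weight bound that remains unexplored. With $N$ expansions per pass, our algorithm's gap is at most $N/(N-E)$ times that of any $E<N$ expansions (Theorem 2). For a fixed library, $O(\log(nN))$ passes suffice. The factor is asymptotically optimal among deterministic recognizers that discover rules by expanding hypotheses (Theorem 4).
- The number of expansions needed can fall from $2^{\Omega(n\log n)}$ to $O(n)$ (Theorem 3).
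- For a fixed library whose plans have finitely many intermediate states, the intervals become exact in polynomial time (Corollary 1). Under the Exponential Time Hypothesis, the degree has the optimal order of growth in the number of states (Theorem 5).

Optimal expansion orders are known when the bound is the worst value on a search frontier [Benade and Hooker, 2019]. Keeping the heaviest hypotheses is known to be optimal for a one-step criterion [Duran-Martin, 2026]. Our bound is a sum over the frontier, and the comparison covers the whole search.

The next three sections recall plan libraries, hypotheses and the earlier bounds, following [Geib and Goldman, 2009; Kabanza *et al.*, 2013]. We then derive the new bounds and the expansion algorithm. We end with a comparison and two limits on further improvement.

## 2 Plan Library

### 2.1 Syntax

A *plan* is a string of symbols with a strict partial order on its positions.

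**Definition 1.** *A plan library $L=\langle A,G,I,R\rangle$ consists of finite sets of actions $A$, goals $G$, intendable goals $I\subseteq G$, and rules $R$. A rule $g\to\tau$ rewrites a goal $g$ as a plan $\tau$ over $A\cup G$.*

The rules of each goal have positive probabilities that sum to 1. Each $g\in I$ has a prior $P(g)\in(0,1)$. We set

$$\lambda=\sum_{g\in I}P(g),\qquad K=\prod_{g\in I}(1-P(g))\le e^{-\lambda}.$$

A *fixed library* includes fixed rational values for all these probabilities. In examples, the rules of a goal are equally likely, and right-hand sides are ordered from left to right unless stated otherwise.

### 2.2 Interpretation

An occurrence of a symbol is *enabled* if nothing precedes it. To *unfold* a plan, we repeatedly apply a rule to its leftmost enabled goal until only actions are enabled. The right-hand side takes the place of the goal and inherits its ordering constraints. We assume that there is no left recursion, in the sense that unfolding always terminates. Other recursion is allowed.

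The probability of an unfolding is the product of the probabilities of its rules. The enabled actions of the resulting plan $\tau$ form its *pending set*, a multiset whose size we denote by $|\tau|$.

The *start plans* of $g\in I$ are the unfoldings $\tau$ of $g$, with probabilities $P(\tau\mid g)$. The actions pending in at least one of them form $First(g)$. Let $D$ be the largest value of $|\tau|$ over all start plans.

A *move* of $\tau$ on an action $a$ deletes one enabled occurrence of $a$ and unfolds the result. Its weight $q$ is the probability of that unfolding. Each occurrence contributes total weight 1, so

$$\sum_{\text{moves of }\tau\text{ on }a}q\le|\tau|.\tag{1}$$

The start plans, and the plans reachable from them by moves, are the *residual plans*.

## 3 Generating Hypotheses

Fix observations $\sigma=\sigma_1\dots\sigma_n$. A hypothesis at level $i$ is a derivation forest together with an execution of $\sigma_1\dots\sigma_i$. Each of its trees has a residual plan. Hypotheses are themselves arranged in a tree, whose root is the empty hypothesis. A hypothesis $h$ at level $i<n$ has one child for each of the following choices:

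(a) A tree of $h$ makes a move of weight $q$ on $\sigma_{i+1}$. This child has *offset* $c=0$ and *factor* $\gamma=q$.

(b) A new tree is added for some $g\in I$, with start plan $\tau$, and makes a move of weight $q$ on $\sigma_{i+1}$. This child has offset $c=|\tau|\ge1$ and factor $\gamma=P(g)P(\tau\mid g)q$.

Hypotheses at level $n$ are *terminal*, and we assume that at least one exists. Every hypothesis counts among its own ancestors and descendants. An *antichain* is a set of hypotheses in which none is an ancestor of another.

Starting from the root and repeatedly replacing a non-terminal hypothesis by its children produces a *working set* $F$. We write $X(F)$ for the hypotheses expanded along the way, and $T(F)$ and $NT(F)$ for the terminal and non-terminal members of $F$.

## 4 Computing Goal Probabilities

Let $h$ be at level $i$. Let $\pi(h)$ be the product of the priors of its trees and the probabilities of its rule applications. Let $s_j(h)\ge1$ be the size of the pending set of its whole forest just before step $j$. A tree that has not yet acted at that time contributes the pending set of its start plan. The weight of $h$, given by Equation (3) of [Kabanza *et al.*, 2013], is

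$$P(h)=K\pi(h)\prod_{j=1}^{i}\frac1{s_j(h)}.$$

Let $roots(h)$ be the goals at the roots of its trees, and let $Z$ be the total weight of all terminal hypotheses. Then

$$P(g\mid\sigma)=\frac1Z\sum_{h\text{ terminal},\ g\in roots(h)}P(h).$$

For a working set $F$, let $W$ be the total weight of $T(F)$, and let $W_g$ be the part due to hypotheses with $g\in roots(h)$. Define

$$p_k=\sum_{g\in I:\ \sigma_k\in First(g)}P(g),\qquad ub(h)=P(h)\prod_{k=i+1}^n(1+p_k),\qquad M_0=\sum_{h\in NT(F)}ub(h).$$

Theorems 1 and 2 of [Kabanza *et al.*, 2013] state that

$$\frac{W_g}{W+M_0}\le P(g\mid\sigma)\le\frac{W_g+M_0}{W+M_0}.\tag{2}$$

## 5 Tightening the Goal-Probability Bounds

The product in $ub(h)$ allows a new goal to start at each step without reducing the weight of the other steps. Yet a goal that starts late was pending at every earlier step. To account for this, we let $u$ stand for the number of pending actions in trees that have yet to start, and define

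$$w_h(u)=K\pi(h)\prod_{j=1}^{i}\frac1{s_j(h)+u}\qquad(u=0,1,2,\dots).$$

Thus $w_h(0)=P(h)$. Let $s$ be the sum of $|\tau|$ over the current residual plans of $h$. A child $h'$ with offset $c$ has $s_j(h')=s_j(h)+c$ for $j\le i$, and $s_{i+1}(h')=s+c$. If its factor is $\gamma$, then

$$w_{h'}(u-c)=\frac{\gamma}{s+u}\,w_h(u)\qquad(u\ge c).\tag{3}$$

For $c\ge1$, let $\nu_k(c)$ be the sum of the factors of the choices (b) at step $k$ that have offset $c$. It depends only on the library and on $\sigma_k$. Set $\beta_i(0)=1$ for all $i$. For $u\ge1$, set $\beta_n(u)=0$ and

$$\beta_i(u)=\max\Big\{\beta_{i+1}(u),\ \frac1u\sum_{c=1}^u\nu_{i+1}(c)\,\beta_{i+1}(u-c)\Big\}.\tag{4}$$

These numbers vanish for $u>(n-i)D$ and are computed once for all hypotheses. Our replacement for $ub(h)$ is

$$U(h)=\sum_{u\ge0}w_h(u)\beta_i(u).$$

We always have $U(h)\ge P(h)$, with equality when $h$ is terminal.

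**Lemma 1.** *Let $\mathcal D$ be an antichain of descendants of $h$.*

1. *$\sum_{d\in\mathcal D}U(d)\le U(h)$.*
2. *If every $d\in\mathcal D$ has more trees than $h$, then $\sum_{d\in\mathcal D}U(d)\le U(h)-P(h)$.*
3. *If no $d\in\mathcal D$ has more trees than $h$, then $\sum_{d\in\mathcal D}P(d)\le P(h)$.*

*Proof.* For $h$ at level $i$, put $V_h(u)=w_h(u)\beta_i(u)$, and $V_h(u)=0$ for $u<0$. Suppose that $i<n$ and $u\ge1$. By (1), the factors of the children of type (a) sum to at most $s$. Summing over all children and using (3) and (4),

$$\sum_{h'}V_{h'}(u-c(h'))\le w_h(u)\,\frac{s\,\beta_{i+1}(u)+\sum_{c=1}^u\nu_{i+1}(c)\beta_{i+1}(u-c)}{s+u}\le w_h(u)\,\frac{s\beta_i(u)+u\beta_i(u)}{s+u}=V_h(u).$$

For $u=0$, only children of type (a) contribute. There are none if $s=0$, and otherwise (1) and (3) bound their sum by $V_h(0)$.

Let $c(h,d)$ be the sum of the offsets on the path from $h$ to $d$. Induction on $n-i$ now gives

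$$\sum_{d\in\mathcal D}V_d(u-c(h,d))\le V_h(u)\qquad(u\ge0).$$

Summing over all $u$ proves the first claim. In the second, every $c(h,d)$ is positive, so it suffices to sum over $u\ge1$. The third is the case $u=0$. ∎

**Lemma 2.** *Let $h$ be at level $i$, and let $\rho(h)=\prod_{j\le i}s_j(h)/(s_j(h)+1)$. Then*

$$U(h)\le P(h)\Big[1+\rho(h)\Big(\min\Big\{e^\lambda,\ \prod_{k=i+1}^n(1+p_k)\Big\}-1\Big)\Big].$$

*In particular, $U(h)\le ub(h)$ and $U(h)\le e^\lambda P(h)$. At the root, $U\le Ke^\lambda\le1$.*

*Proof.* For $u\ge1$ we have $w_h(u)\le w_h(1)=\rho(h)P(h)$. It therefore suffices to bound $B_i=\sum_u\beta_i(u)$ by each term of the minimum.

Inequality (1) gives $\sum_c\nu_k(c)/c\le p_k$. In (4), bound the maximum by a sum and $1/u$ by $1/c$. This yields $B_i\le(1+p_{i+1})B_{i+1}$, and $B_n=1$.

For the other term, let $\mu(c)=\sum_{g\in I}\sum_{\tau:|\tau|=c}P(g)P(\tau\mid g)$, so that $\nu_k(c)\le c\mu(c)$ by (1). Let $\chi(u)$ be the coefficient of $z^u$ in $\exp(\sum_{c\ge1}\mu(c)z^c)$. Then $\chi(0)=1$, and differentiation gives the compound Poisson recursion [Panjer, 1981]:

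$$u\chi(u)=\sum_{c=1}^uc\mu(c)\chi(u-c).$$

Downward induction in (4) shows that $\beta_i(u)\le\chi(u)$. Hence $B_i\le\sum_u\chi(u)\le e^\lambda$. ∎

For a working set $F$ and a goal $g$, let $NT_{\neg g}$ be the members of $NT(F)$ with $g\notin roots(h)$, and define

$$M=\sum_{h\in NT(F)}U(h),\qquad M_g^-=\sum_{h\in NT_{\neg g}}U(h),\qquad M_g^+=M-\sum_{h\in NT_{\neg g}}P(h),\qquad gap(F)=\frac{M}{W+M}.$$

**Theorem 1.** *For every working set $F$ and every $g\in I$,*

$$\frac{W_g}{W+M_g^-}\le P(g\mid\sigma)\le\frac{W_g+M_g^+}{W+M_g^+},\tag{5}$$

*where the interval is read as $[0,1]$ if $W=0$. It is contained in the interval (2). Its width is at most $gap(F)$, which is at most the width of (2).*

*Proof.* If $W=0$, both intervals are $[0,1]$ and the gap is 1. Otherwise, let $x$ and $y$ be the total weights of the terminal hypotheses outside $F$ that respectively do and do not have $g$ as a root. Then

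$$P(g\mid\sigma)=\frac{W_g+x}{W+x+y},$$

which is nondecreasing in $x$ and nonincreasing in $y$.

Each of these hypotheses descends from one member of $NT(F)$. Those without $g$ descend from $NT_{\neg g}$, so $y\le M_g^-$ by Lemma 1(1). A descendant of $h\in NT_{\neg g}$ that has $g$ as a root has more trees than $h$, so $x\le M_g^+$ by Lemma 1(1–2). This proves (5).

Finally, $M_g^\pm\le M\le M_0$ by Lemma 2. Replacing both $M_g^\pm$ by $M$ enlarges (5) to an interval of width $gap(F)$. Replacing $M$ by $M_0$ enlarges that interval to (2). ∎

No smaller function of $\lambda$ can replace $e^\lambda$ in a valid bound on the weight below a hypothesis. To see this, take $Y\to\mathsf bY$ and $\sigma=\mathsf b^n$. Let a goal $g_0$ rewrite to $m$ unordered copies of $Y$, and let other intendable goals, of total prior $p$, each rewrite to $Y$. Let $h$ be a hypothesis at level 1 for $g_0$. In a descendant that adds exactly $k$ trees, all for the other goals, every pending set has size $m+k$. Summing over the waiting times between their starts, the total weight of these terminal descendants tends, as $n\to\infty$, to

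$$P(h)\,\frac m{m+k}\prod_{j=0}^{k-1}\Big[\frac p{m+k}\sum_{l\ge0}\Big(\frac{m+j}{m+k}\Big)^l\Big]=P(h)\,\frac m{m+k}\,\frac{p^k}{k!}.$$

The sum over $k$ approaches $e^\lambda P(h)$ as $m\to\infty$ and $P(g_0)=\lambda-p\to0$.

## 6 Choosing the Hypotheses to Expand

### 6.1 Classes

Two hypotheses belong to the same *class* if they have the same level and the same multiset of nonempty residual plans. Their children then correspond one to one, with equal classes, offsets, factors and new goals.

The forward algorithm for hidden Markov models merges such states by adding their weights [Rabiner, 1989]. That is not enough here, because a new goal changes the weight of a hypothesis in a way that depends on its past. However, Equation (3) is linear in $w_h$, and its coefficients depend only on the class. We can therefore add the vectors $w_h$ and expand a whole class at once.

Accordingly, the *cost* of a working set $F$ is the number of classes that meet $X(F)$. It is at most the number of ordinary expansions, and can be far smaller. With two equally likely goals that both rewrite to $\mathsf{ab}$, the sequence $\mathsf a^m\mathsf b^m$ has $2^mm!$ terminal hypotheses of equal weight, but only one class per level.

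**Lemma 3.** *For a fixed library, the forest of every hypothesis has $O(n)$ nodes, and there are $2^{O(n)}$ classes. If the library has only $S$ nonempty residual plans, there are at most $(n+1)^{S+1}$ classes.*

*Proof.* Unfolding terminates and branches finitely, so unfolding a single goal creates at most $C$ nodes, for some constant $C$. Call a goal node *late* if it is rewritten in a later unfolding than the one that created it. Every non-root node is created by unfolding a root or a late node, and there are at most $n$ roots.

Let $v$ be late, with parent $v'$. At the end of the unfolding that rewrote $v'$, some enabled action preceded $v$. Since $v'$ had no predecessor, this action lies below $v'$, at distance at most $C$. It was executed before $v$ was rewritten. Thus $v'$ is among the $C$ nearest proper ancestors of one of at most $n$ executed actions. There are consequently at most $C^2n$ late nodes, and $O(n)$ nodes in all.

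A class is determined by an ordered forest labelled with symbols and rules, with its executed leaves marked. There are $2^{O(n)}$ such forests. For the last claim, a class is specified by its level and by $S$ multiplicities, all between $0$ and $n$. ∎

### 6.2 Passes

The algorithm gives each hypothesis credit in proportion to $U(h)$. Expanding a class costs one unit, which its members share and which is lost to their descendants.

Fix a budget $N\ge1$, and put $\eta=1/(3N)$ and $\ell=\lceil\log_2(3N)\rceil$. To keep numbers short, we use the *grid* of numbers $m2^j$ with integers $j$ and $2^\ell\le m<2^{\ell+1}$. Consecutive grid numbers have ratio at most $1+\eta$.

A *pass at rate $\kappa$* starts with the root, whose credit fraction is $\theta=1$. It processes levels $0,\dots,n-1$ in order. For each class $v$ with generated members, it proceeds as follows:

(a) Compute $f(v)=\kappa\sum_h\theta(h)U(h)$ over the generated members of $v$.

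(b) If $f(v)\ge1$, let $\phi(v)\le1$ be $1/f(v)$ rounded up to the grid. Expand all these members, and give each child of $h$ the fraction $(1-\phi(v))\theta(h)$.

(c) If $f(v)<1$, leave these members in the working set and put $\phi(v)=1$.

Individual hypotheses are never stored. A class at level $i$ keeps the sums of $w_h$ and of $\theta(h)w_h$ over its generated members. For each $g\in I$, it also keeps the sum of $w_h$ over those with $g\notin roots(h)$. These vectors, indexed by $u\le(n-i)D$, determine $f(v)$ and every quantity in (5). By (3), expanding a class amounts to listing the children of one member and performing $O(|I|nD)$ arithmetic operations for each.

With singleton classes and no rounding, a pass expands $h$ exactly when the sum of $1/U(a)$ over its ancestors $a$ is at most $\kappa$. This sum has the form of the slenderness cost that Orseau *et al.* [2024] use to bound the time needed to reach one solution node. The payment argument below is in the style of prize-collecting algorithms [Goemans and Williamson, 1995].

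**Lemma 4.** *Let $F$ be produced by a pass at rate $\kappa$. Let $F^*$ be any working set of cost at most $E$, and let $M^*=\sum_{h\in NT(F^*)}U(h)$. Then*

$$cost(F)\le E+\kappa M^*\qquad\text{and}\qquad M_{in}:=\sum_{h\in NT(F)\cap X(F^*)}U(h)\le\frac{(1+\eta)E}{\kappa}.$$

*Proof.* For a generated non-terminal $h$, write $\phi(h)$ for the value of its class, and say that $h$ *pays* $\kappa\phi(h)\theta(h)U(h)$. Every class pays at most $1+\eta$ in total, and every expanded class pays at least 1.

The payments of all generated descendants of $h$ sum to at most $\kappa\theta(h)U(h)$. This follows by induction from the leaves: $h$ pays a fraction $\phi(h)$ of this amount, and by Lemma 1(1) the amounts of its children sum to at most the remainder.

At most $E$ expanded classes meet $X(F^*)$. In any other expanded class, every generated member descends from a member of $NT(F^*)$. These classes together pay at most $\kappa M^*$, so there are at most $\kappa M^*$ of them. This proves the first inequality.

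For $h\in NT(F)$, the sum of $\phi(a)\theta(a)$ over the ancestors $a$ of $h$ telescopes to 1. Multiply this identity by $\kappa U(h)$, sum over $h\in NT(F)\cap X(F^*)$, and exchange the sums. Every ancestor $a$ that occurs is in $X(F^*)$, and the values $U(h)$ attached to it sum to at most $U(a)$ by Lemma 1(1). Thus $\kappa M_{in}$ is at most the total payment of the generated members of $X(F^*)$. These lie in at most $E$ classes, which proves the second inequality. ∎

### 6.3 Selecting the Rate

Let $\kappa_0=1/2<\kappa_1<\cdots$ enumerate the grid from $1/2$ upward. A pass *overflows* if it calls for more than $N$ class expansions, and it is then abandoned. Pass 0 expands nothing, since $U\le1$ at the root.

The algorithm tries the rates $\kappa_j$ for $j=1,2,4,\dots$. If a pass ends with $NT(F)=\emptyset$, it returns $F$. At the first overflow, it uses bisection to find an index $j$ such that pass $j$ does not overflow and pass $j+1$ does. It then returns the working set of pass $j$.

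**Theorem 2.** *For every library, observation sequence and budget $N\ge1$, the algorithm returns a working set $F$ of cost at most $N$ such that*

$$gap(F)\le\frac N{N-E}\,gap(F^*)\tag{6}$$

*simultaneously for all $E<N$ and all working sets $F^*$ of cost at most $E$. It makes $O(\log N+\log\log(4/P_{\min}))$ passes, where $P_{\min}$ is the least weight of a hypothesis. For a fixed library, this is $O(\log(2nN))$.*

*Proof.* Suppose that a pass at rate $\kappa$ does not overflow and leaves some $h\in NT(F)$. Apply Lemma 4, taking for $F^*$ the result of also expanding $h$. It gives $P_{\min}\le U(h)\le(1+\eta)(N+1)/\kappa$, so $\kappa\le4N/P_{\min}$. The doubling therefore stops at an index $O(N\log(4N/P_{\min}))$, which gives the number of passes. For a fixed library, Lemma 3 implies $\log(1/P_{\min})=O(n\log(2n))$.

If $NT(F)=\emptyset$, the gap is 0. Otherwise, let $\kappa$ be the rate of the returned pass, let stars mark the quantities of $F^*$, and put $\delta=E/(N-E)$. The next pass overflows. Applying Lemma 4 to that pass, run to completion, gives

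$$N+1\le E+(1+\eta)\kappa M^*.$$

Now apply Lemma 4 to the returned pass. Since $(1+\eta)^2\le1+1/N$,

$$M_{in}\le\frac{(1+\eta)^2E}{N+1-E}\,M^*\le\delta M^*.$$

Every member of $NT(F)$ outside $X(F^*)$ descends from $NT(F^*)$. Every member of $T(F^*)$ outside $T(F)$ descends from $NT(F)\cap X(F^*)$. Lemma 1(1) therefore yields

$$M\le M^*+M_{in}\le(1+\delta)M^*,\qquad W\ge W^*-M_{in}\ge W^*-\delta M^*.$$

The ratio $M/(W+M)$ is nondecreasing in $M$ and nonincreasing in $W$. If $W^*\ge\delta M^*$, it is thus at most $(1+\delta)M^*/(W^*+M^*)$, which is (6). If $W^*<\delta M^*$, the right-hand side of (6) exceeds 1. ∎

For example, suppose that some order of $E$ expansions gives the bounds (2) width $\varepsilon$. Then the budget $N=2E$ gives width at most $2\varepsilon$ for every goal, without knowledge of that order. Doubling $N$ repeatedly gives an anytime algorithm.

**Corollary 1.** *For a fixed library, the algorithm with a suitable budget returns exact goal probabilities in time $2^{O(n)}$. If the library has only $S$ nonempty residual plans, time $n^{S+O(1)}$ suffices.*

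*Proof.* Take $N$ just above the bound on the number of classes in Lemma 3. The fully expanded working set has gap 0, so Theorem 2 gives $gap(F)=0$. A hypothesis has $2^{O(n)}$ children by the forest count in Lemma 3, and $O(n)$ children when $S$ is finite. The values $w_h(u)$ and $\beta_i(u)$ in use have a common denominator of $n^{O(1)}$ bits. Each $\theta(h)$ is a product of at most $n$ dyadic numbers of $O(n\log(2n)+\log N)$ bits. All arithmetic is therefore on numbers of $n^{O(1)}$ bits. ∎

The second case covers every non-recursive library. It is a weighted counterpart of the polynomial membership test for shuffle languages [Jędrzejowicz and Szepietowski, 2001].

## 7 Comparisons

### 7.1 Separation from the Earlier Bounds

For a fixed library, the entire hypothesis tree has $2^{O(n\log n)}$ nodes, since each forest counted in Lemma 3 has at most $n!$ executions. The bounds (2) can need an exponent of this order on instances where the new bounds need only linearly many expansions.

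**Theorem 3.** *There is a fixed library with, for each $t\ge1$, a sequence of $n=5t+2$ observations such that:*

1. *At most $4n$ ordinary expansions give a gap of at most $3.5\cdot2^{-t}$. Hence the algorithm with $N=8n$ returns intervals of width at most $7\cdot2^{-t}$.*
2. *After at most $(2t+1)!/2$ ordinary expansions, in any order, the interval (2) has width at least $1-96(t+1)(8/9)^t$.*

*Proof.* The intendable goals are $g_1$, $g_2$ and $Y$, each with prior $1/2$. The rules are

$$g_1\to\mathsf aJ,\quad g_2\to\mathsf aJ,\quad J\to\mathsf cJ\mid\mathsf bB,\quad B\to\mathsf bB,\quad Y\to\mathsf bYY.$$

In the last rule, $\mathsf b$ precedes both copies of $Y$, which are mutually unordered. Let $\sigma=\mathsf a\,\mathsf c^t\,\mathsf b^{4t+1}$.

Each level has at most four hypotheses without a $Y$-tree. Expand all the non-terminal ones. The four hypotheses at level $t+1$ each have weight $z=K2^{-(t+2)}$ and $\rho=2^{-(t+1)}$. Two of them lead to terminal hypotheses of weight $z$ without a $Y$-tree. All other members of the working set descend from these four and have a $Y$-tree. By Lemmas 1(2) and 2, their values of $U$ sum to at most

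$$4z\,2^{-(t+1)}(e^{3/2}-1)\le7z\,2^{-t}.$$

This gives the stated gap, and Theorem 2 completes the first claim. It also shows that $Z\le6z$.

For the second claim, take the hypothesis at level $t+1$ with root $g_1$ and residual plan $\mathsf bB$. Let $h^*$ be its child that starts a $Y$-tree. By (3), $P(h^*)=z2^{-(t+3)}$. Let $\mathcal D$ be the descendants of $h^*$, at level $n-2t$, in which this tree performs all of the next $2t$ actions. At the $l$-th of these steps, it holds $l+1$ of the $l+2$ pending actions. Hence $\mathcal D$ has $(2t+1)!$ members, each of weight $2P(h^*)/(2t+2)!$.

At least half of $\mathcal D$ is unexpanded. These members have total weight at least $P(h^*)/(2t+2)$, and each has an ancestor $h\in NT(F)$. The members of $\mathcal D$ below such an $h$ weigh at most $P(h)$ in total. If $h$ descends from $h^*$, this is Lemma 1(3). Otherwise $h$ is an ancestor of $h^*$, and $P(h)\ge P(h^*)$ by (3).

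The last $2t$ observations have $p_k=1/2$, so $ub(h)\ge(3/2)^{2t}P(h)$ for each such $h$. Thus

$$M_0\ge\Big(\frac94\Big)^t\,\frac{z2^{-(t+3)}}{2t+2}=\frac{z\,(9/8)^t}{16(t+1)}.$$

The width of (2) is at least $1-W/M_0$, and $W\le6z$. ∎

### 7.2 Optimality of the Factor

Call a deterministic recognizer *local* if it is given the observations, the priors, and the start plans with their probabilities and moves, and learns any other rule only when an expansion applies it. DOPLAR's choice of hypotheses is local.

Our algorithm has a local version that expands at most $N$ distinct classes over all its passes. Indeed, induction on the level shows that raising $\kappa$ can only enlarge the set of generated hypotheses and the values $\kappa\theta(h)$. The sets of expanded classes are therefore nested. We may scan $\kappa_0,\kappa_1,\dots$ in order, stopping when $NT(F)$ is empty or an $(N+1)$-st distinct class is called for. In the latter case the current pass overflows, so the preceding one satisfies (6).

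**Theorem 4.** *Fix $\alpha\in(0,1)$ and let $N\to\infty$. For every local recognizer that expands at most $N$ distinct classes, there is an instance on which its gap is at least $1/(1-\alpha)-o(1)$ times the positive gap of some working set of cost at most $\alpha N$.*

*Proof.* Let $n=\lceil N^{2/3}\rceil$ and $\sigma=\mathsf s\,\mathsf a^{n-1}$. Take intendable goals $g_0,\dots,g_n$, with $P(g_0)=1/2$ and all other priors $1/n^2$. The rules are

$$g_i\to\mathsf s\,J_{i,1},\qquad J_{i,l}\to\mathsf a\,J_{i,l+1}\quad(l<n),\qquad J_{i,n}\to\mathsf a.$$

Below the root, the hypothesis tree consists of $n+1$ paths whose non-terminal hypotheses lie in distinct classes. Along path $i$ we have $U=P=KP(g_i)$.

Run the recognizer, and let $d_i$ be the number of hypotheses it expands on path $i$. It completes at most $N/(n-1)=o(n)$ paths, so its gap is at least $(2-o(1))/n$.

Among paths $1,\dots,n$, select the

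$$r=\Big\lfloor\frac{\alpha N-n}{N/n+2}\Big\rfloor=(\alpha-o(1))n$$

paths with the smallest $d_i$. On these, $d_i$ averages at most $N/n$, and $d_i+2\le N/(n-r)+2<n$ for large $N$. For each selected $i$, replace $\mathsf a$ by a new action in the rule of $J_{i,d_i+2}$. The recognizer never saw these rules, so its run and its gap are unchanged.

In the modified instance, $d_i+2$ expansions eliminate a selected path. Expanding the root, completing path 0 and eliminating all selected paths costs at most $n+r(N/n+2)\le\alpha N$. The resulting gap is positive and at most $2(n-r)/n^2=(2(1-\alpha)+o(1))/n$. ∎

### 7.3 Optimality of the Exponent

Recognizing interleavings is NP-hard in general [Warmuth and Haussler, 1984], and remains hard when parameterized by the number of interleaved words [Bodlaender and Mallem, 2026]. We show that the exponent in Corollary 1 has the right order for any algorithm, even if very wide intervals are accepted. We use the following result [Chen *et al.*, 2006]. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph with $m$ vertices has a $k$-clique in time $f(k)m^{o(k)}$, for any computable $f$.

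**Theorem 5.** *Assume ETH and fix $\varepsilon<1$. For libraries with $S$ nonempty residual plans, no algorithm computes an interval of width at most $\varepsilon$ containing $P(g\mid\sigma)$ in time $f(L)\,n^{o(S)}$, for any computable $f$.*

*Proof.* We define a library $L_k$ that depends only on $k$. Its actions are $\mathsf s,\mathsf o,\#,\mathsf e,\mathsf d$ and the *counter actions* $x_j,\bar x_j,y_j,\bar y_j$ for $j\le k$. Its intendable goals are $g$, $g_0$ and all $X_j,Y_j$, each with prior $1/2$. With $z$ ranging over counter actions and $a$ over all actions, the rules are

$$\begin{aligned}
&X_j\to x_j\bar x_j,\qquad Y_j\to y_j\bar y_j,\qquad g\to\mathsf s\,\mathit{Pre},\qquad g_0\to\mathsf s\,\mathit{Any},\\
&\mathit{Pre}\to\mathsf o\,z\,\mathit{Pre}\mid\#\,\mathit{Pre}\mid\#\,\mathit{Skip}\mid\mathsf d\,\mathit{End},\\
&\mathit{Skip}\to\mathsf o\,\mathit{Skip}\mid\#\,\mathit{Post}\mid\mathsf e\,\mathit{Pre},\\
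&\mathit{Post}\to\mathsf o\,z\,\mathit{Post}\mid\#\,\mathit{Post}\mid\mathsf e\,\mathit{Pre},\\
&\mathit{End}\to\mathsf d\,\mathit{End},\qquad\mathit{Any}\to a\,\mathit{Any}.
\end{aligned}$$

Thus $S=\Theta(k)$. Given a graph on $\{1,\dots,m\}$, define the words

$$put(j,v)=(\mathsf ox_j)^v(\mathsf oy_j)^{m-v},\qquad take(j,v)=(\mathsf o\bar x_j)^v(\mathsf o\bar y_j)^{m-v}.$$

A *round* with blocks $B_1,\dots,B_r$ is the word $\#B_1\cdots\#B_r\,\mathsf e$. Let $\omega$ consist of $\mathsf s$ followed by these rounds, in order:

- For each $j$, a round with a block $put(j,v)$ for every vertex $v$.
- For each $j<j'$, a round with a block $take(j,v)\,take(j',v')\,put(j,v)\,put(j',v')$ for every ordered pair of adjacent vertices $v,v'$.
- For each $j$, a round with a block $take(j,v)$ for every vertex $v$.

Put $n_0=|\omega|$ and $\sigma=\omega\,\mathsf d^{\,n_0^2}$. Since $\mathsf s$ occurs only at the start, every terminal hypothesis has exactly one tree rooted at $g$ or $g_0$. One with $g_0$ always exists.

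Suppose that the root is $g$. This tree must perform every $\mathsf o$, $\#$, $\mathsf e$ and $\mathsf d$. To finish a round, it must spend exactly one block in $\mathit{Skip}$, where it performs no counter action. In every other block, its rules force it to perform the counter action after each $\mathsf o$. So the trees for the $X_j$ and $Y_j$ perform the counter actions of exactly one block per round, and any block can be selected.

The first $k$ rounds select vertices $v_1,\dots,v_k$. They leave $v_j$ trees waiting for $\bar x_j$ and $m-v_j$ waiting for $\bar y_j$. These trees can perform the counter actions of $take(j,v)$ exactly when $v\le v_j$ and $m-v\le m-v_j$, that is, when $v=v_j$. The subsequent $put(j,v)$ restores the counts. Hence a terminal hypothesis with root $g$ exists exactly when the graph has a $k$-clique.

In such a hypothesis, each of the first $n_0+1$ steps involves at most one prior, at most one choice among at most $|A|$ rules, and at most $n_0$ pending actions. The last rounds finish all counter trees, so later steps contribute a factor 1. Its weight is thus at least

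$$K(2|A|n_0)^{-(n_0+1)}.$$

By Lemmas 1 and 2, the hypotheses with root $g_0$ at level $n_0+1$ weigh at most $Ke^{k+1}$ in total. From that level on, they come in groups of $|A|$ equally heavy siblings, of which only one has $\mathsf d$ pending. No new tree can start with $\mathsf d$. By Lemma 1(3), their total weight falls by a factor of at least $|A|$ per level, and ends at most at

$$Ke^{k+1}|A|^{-(n_0^2-1)}.$$

Since $k\le n_0$, it follows that $P(g\mid\sigma)$ tends to 1 with $n_0$ if there is a clique, and is 0 otherwise. For large $n_0$, an interval of width at most $\varepsilon$ distinguishes the two cases. As $n=(km)^{O(1)}$, the assumed algorithm would decide $k$-clique in time $f'(k)m^{o(k)}$ for a computable $f'$. ∎

## 8 Conclusion

We have given goal-probability bounds that are never looser than DOPLAR's, together with an expansion algorithm whose gap is close to the best achievable with hindsight. Both rely on tracking how goals that start late enlarge earlier pending sets. This removes the exponential inflation factor and allows hypotheses with different histories to be merged exactly.

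Theorem 2 concerns the gap, which controls the intervals of all goals at once. It does not cover the number of expansions needed to cross a threshold for a single goal. That question, the treatment of unobserved actions, and an experimental evaluation are left for future work.

## References

[Benade and Hooker, 2019] J. G. Benade and J. N. Hooker. Optimization bounds from the branching dual. arXiv:1908.07584, 2019.

[Bodlaender and Mallem, 2026] H. L. Bodlaender and M. Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle product and directed bandwidth. arXiv:2605.03727, 2026.

[Chen *et al.*, 2006] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[Duran-Martin, 2026] G. Duran-Martin. A predictive view on streaming hidden Markov models. arXiv:2604.09208, 2026.

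[Geib and Goldman, 2009] C. W. Geib and R. P. Goldman. A probabilistic plan recognition algorithm based on plan tree grammars. *Artificial Intelligence*, 173(11):1101–1132, 2009.

[Geib *et al.*, 2008] C. W. Geib, J. Maraist, and R. P. Goldman. A new probabilistic plan recognition algorithm based on string rewriting. In *Proceedings of ICAPS*, pages 91–98, 2008.

[Goemans and Williamson, 1995] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[Henrion, 1991] M. Henrion. Search-based methods to bound diagnostic probabilities in very large belief nets. In *Proceedings of UAI*, 1991.

[Jędrzejowicz and Szepietowski, 2001] J. Jędrzejowicz and A. Szepietowski. Shuffle languages are in P. *Theoretical Computer Science*, 250:31–53, 2001.

[Kabanza *et al.*, 2013] F. Kabanza, J. Filion, A. R. Benaskeur, and H. Irandoust. Controlling the hypothesis space in probabilistic plan recognition. In *Proceedings of IJCAI*, pages 2306–2312, 2013.

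[Lesh *et al.*, 1999] N. Lesh, C. Rich, and C. L. Sidner. Using plan recognition in human-computer collaboration. In *Proceedings of the 7th International Conference on User Modeling*, pages 23–32, 1999.

[Maraist, 2017] J. Maraist. String shuffling over a gap between parsing and plan recognition. In *AAAI Workshop on Plan, Activity, and Intent Recognition*, 2017.

[Mirsky and Gal, 2016] R. Mirsky and Y. Gal. SLIM: Semi-lazy inference mechanism for plan recognition. In *Proceedings of IJCAI*, 2016.

[Mirsky *et al.*, 2017] R. Mirsky, Y. Gal, and S. M. Shieber. CRADLE: An online plan recognition algorithm for exploratory domains. *ACM Transactions on Intelligent Systems and Technology*, 8(3), article 45, 2017.

[Orseau *et al.*, 2024] L. Orseau, M. Hutter, and L. H. S. Lelis. Exponential speedups by rerooting Levin tree search. arXiv:2412.05196, 2024.

[Panjer, 1981] H. H. Panjer. Recursive evaluation of a family of compound distributions. *ASTIN Bulletin*, 12(1):22–26, 1981.

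[Rabiner, 1989] L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2):257–286, 1989.

[Warmuth and Haussler, 1984] M. K. Warmuth and D. Haussler. On the complexity of iterated shuffle. *Journal of Computer and System Sciences*, 28(3):345–358, 1984.

[Zhang *et al.*, 2026] C. Zhang, K. Ip, H. Rezatofighi, B. Say, and M. Vered. A probabilistic framework for hierarchical goal recognition. In *Proceedings of KR*, 2026. arXiv:2604.22256.
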